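# Centroid-based Accelerated Algorithm for Stochastic Finite-sum Cocoercive Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a $\mu$-strongly monotone operator on $\mathbb R^d$ that is the average of $n$ operators, each $\ell$-cocoercive, and put $\kappa=\ell/\mu$. Beznosikov and Gasnikov proved that SARAH finds its zero with $\tilde O(n+\kappa)$ oracle calls. Under the same assumptions we give a method that needs $\tilde O\big(n+\sqrt{(n+d)\kappa}\big)$ calls. The accelerated rate $n+\sqrt{n\kappa}$ of convex minimization therefore extends to cocoercive variational inequalities whenever $d\le n$. We also prove a lower bound for all randomized algorithms in a prescribed dimension. For $d\le n$ the two results determine the oracle complexity up to logarithmic factors: it is $\min\{n+\sqrt{n\kappa},\,nd\}$.

## 1 Introduction

We study the unconstrained variational inequality (VI) with a finite-sum operator:
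$$\text{find } z^*\in\mathbb R^d \text{ with } F(z^*)=0,\qquad F=\frac1n\sum_{i=1}^nF_i. \tag{1}$$
Empirical risk minimization corresponds to $F_i=\nabla f_i$. Finite-sum saddle point problems correspond to $F_i=(\nabla_xg_i,-\nabla_yg_i)$. The cost of a method is its number of oracle calls, that is, of evaluations of a single $F_i$. Throughout, each $F_i$ is $\ell$-cocoercive, $F$ is $\mu$-strongly monotone, and $\kappa=\ell/\mu$.

For minimization, variance-reduced methods such as SARAH [19] need $\tilde O(n+\kappa)$ calls. A logarithmic factor can be saved when $n\gg\kappa$ [13]. Acceleration gives $\tilde O(n+\sqrt{n\kappa})$ [2], which is optimal in sufficiently high dimension [23].

For VIs, the main theorem of Beznosikov and Gasnikov [3] says that one loop of SARAH halves $\mathbb E\|F\|^2$ at a cost of $O(n+\kappa)$. Methods based on SVRG and SAGA have the same complexity [4, 9]. Under a mean-square Lipschitz condition with constant $L$, the rate $\tilde O(n+\sqrt nL/\mu)$ is available [1]; see [8, 24] for the case $\mu=0$. In our setting $L$ can equal $\ell$, so this gives no improvement. In fact, when the dimension is unrestricted, the linear dependence on $\kappa$ is unavoidable for deterministic methods already at $n=1$ [20].

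A bounded dimension can be exploited by cutting-plane methods [16]. They evaluate the full operator at each step and cost $\tilde O(nd)$. To our knowledge, the best available bound for (1) is thus $\tilde O(\min\{n+\kappa,\,nd\})$.

The goal of this paper is to show that variance reduction and cutting planes together do polynomially better than either one alone. Our method needs
$$\tilde O\big(n+\sqrt{(n+d)\kappa}\big)$$
calls, which improves on [3] by a polynomial factor whenever $\kappa$ is polynomially larger than $n+d$. For example, if $d=n$ and $\kappa=n^2$, both earlier bounds are of order $n^2$, and ours is $n^{3/2}$. We then prove a lower bound that settles the case $d\le n$ up to logarithms.

## 2 Problem setup and assumptions

**Notation.** The norm $\|\cdot\|$ is Euclidean, $\|q\|_C=\langle q,Cq\rangle^{1/2}$, and $[t]_+=\max\{t,0\}$. The symbols $O$ and $\Omega$ hide universal constants, and $\tilde O$ also hides logarithms. Given a starting point $z^0$ with $F(z^0)\neq0$, a random point $z$ is an *$\varepsilon$-solution* if $\mathbb E\|F(z)\|^2\le\varepsilon^2\|F(z^0)\|^2$.

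We use the two assumptions of [3] and no others.

**Assumption 1 (Cocoercivity).** For all $i$ and all $u,v\in\mathbb R^d$,
$$\|F_i(u)-F_i(v)\|^2\le\ell\langle F_i(u)-F_i(v),u-v\rangle .$$

In particular, each $F_i$ is monotone and $\ell$-Lipschitz.

**Assumption 2 (Strong monotonicity).** For all $u,v\in\mathbb R^d$,
$$\langle F(u)-F(v),u-v\rangle\ge\mu\|u-v\|^2 .$$

Under both assumptions, $z^*$ exists and is unique, and $\kappa\ge1$.

**Potentials.** A *potential* is a $1$-strongly convex function $\Psi:\mathbb R^d\to\mathbb R$. We write $\mathbb E_\Psi$ for expectation over a vector $Z$ with density proportional to $e^{-\Psi}$. Its mean, or centroid, is $m(\Psi)$, and its covariance is $C(\Psi)$. Set
$$W(\Psi)=-\ln\int e^{-\Psi(z)}\,dz .$$
We need three standard facts.

**(P1)** $W$ is nondecreasing, and it is concave by Hölder's inequality. For convex $\varphi$, Jensen's inequality gives
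$$W(\Psi+\varphi)-W(\Psi)=-\ln\mathbb E_\Psi e^{-\varphi}=\ln\mathbb E_{\Psi+\varphi}e^{\varphi}\ge\varphi\big(m(\Psi+\varphi)\big).$$

**(P2)** $C(\Psi)\preceq I$ by the Brascamp–Lieb inequality [6]. Consequently,
$$W\big(\Psi+\langle v,\cdot-m(\Psi)\rangle\big)\ge W(\Psi)-\tfrac12\|v\|^2 .$$
Indeed, $t\mapsto W(\Psi+t\langle v,\cdot-m(\Psi)\rangle)$ has zero derivative at $0$ and second derivative at least $-\|v\|^2$.

**(P3)** For $q\ne0$, call $X=\langle q,Z-m(\Psi)\rangle/\|q\|_{C(\Psi)}$ a *standardized marginal*. It is log-concave with mean $0$ and variance $1$, so $\mathbb P(|X|>t)\le e^{1-t}$ [17]. Also $\mathbb E|X|\ge(\mathbb EX^4)^{-1/2}$ by Hölder's inequality. Hence there is a universal constant $\beta\ge1$ (one can take $\beta=20$) such that
$$\mathbb E[X]_+\ge1/\beta,\qquad\mathbb E\big[(1+|X|)^2e^{(1+|X|)/\beta}\big]\le\beta .$$

## 3 Main part

Our starting point is Point-SAGA [11]. For minimization it reaches the rate $n+\sqrt{n\kappa}$ by taking implicit steps of size $\gamma\approx1/\sqrt{n\ell\mu}$ on single components. For a general cocoercive operator, one such step costs about $\gamma\ell$ oracle calls, and the total returns to $\kappa$.

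To avoid this cost we take the iterate to be the centroid of a potential, as in continuous exponential weights [14, 15]. The implicit step is replaced by extragradient steps on one sampled component, in the spirit of [18, 22]. The new ingredient is that a *failed* extragradient step produces a cut. Although it comes from a single component, this cut can be added to the potential. All but a bounded number of the steps on a component then raise $W$ by $\Omega(1/(1+\gamma\ell))$, while the expected growth of $W$ over an epoch is only $O(d\ln2\kappa)$.

---

**Algorithm 1.** $\texttt{Visit}(\Psi,i,y)$, with step size $\gamma>0$

1. Set $f=2\gamma(F_i-y)$, $a=1+2\gamma\ell$, $u=m(\Psi)$ and $\Phi=0$.
2. For $j=1,2,\dots$, as long as $\sum_{l<j}\omega_l<1$:
   - Set $x=m(\Psi+\Phi)$, $C=C(\Psi+\Phi)$, $p=f(x)+x-u$ and $\sigma=\|p\|_C$.
   - Set $\eta=\min\{\frac14,\frac1{4\beta\sigma\sqrt a}\}$, $x'=x-\eta Cp$ and $\Delta=f(x')-f(x)$.
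   - If $\|\Delta\|_C\le\sigma/4$ (*extragradient step*), set $x_j=x'$ and
   $$\varphi_j(z)=\langle f(x')+x'-u,\,z-x'\rangle .$$
   - Otherwise (*cut*), set $x_j=x$ and
   $$\varphi_j(z)=\langle p,z-x\rangle+\frac25\beta\eta\sigma^2\Big[\frac{\langle\Delta,z-x\rangle}{\|\Delta\|_C}-\frac1{2\beta}\Big]_+ .$$
   - Set $\omega_j=\min\{\frac{\eta}{20\beta},\,1-\sum_{l<j}\omega_l\}$ and replace $\Phi$ by $\Phi+\omega_j\varphi_j$.
3. With $v=u-\sum_j\omega_jx_j$, return
$$\psi=\tfrac12\Phi+\tfrac12\langle v,\cdot-u\rangle+\tfrac14\|v\|^2,\qquad y^+=y+\frac v{2\gamma},\qquad h=\sum_j\omega_jF_i(x_j).$$

---

The full method acts on states $w=(z,y_1,\dots,y_n)\in(\mathbb R^d)^{n+1}$. Write $w(z)=(z,F_1(z),\dots,F_n(z))$.

---

**Algorithm 2.** Centroid method for finite-sum cocoercive VIs

**Parameters:** $\Lambda=d\ln(300\kappa)$, $M=\lceil n+\sqrt{(n+\Lambda)\kappa}\,\rceil$, $K=4096M$, $\gamma=\frac1{\mu M}$, $\lambda=\frac\mu8$.

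**Procedure** $\texttt{Epoch}(w)$, where $w=(c,y^0_1,\dots,y_n^0)$:

1. Set $\Psi_0(z)=\frac12\|z-c\|^2$ and $h_i^0=y_i^0$ for all $i$.
2. For $k=0,\dots,K-1$:
   - Set $q_k(z)=\gamma\langle\frac1n\sum_iy_i^k,z\rangle+\frac{\gamma\lambda}2\|z-c\|^2$.
   - Set $u^k=m(\Psi_k+q_k)$ and $\Psi_k'=\Psi_k+q_k-q_k(u^k)$.
   - Draw $i_k$ uniformly from $\{1,\dots,n\}$, independently of the past.
   - Set $(\psi_k,y_{i_k}^{k+1},h_{i_k}^{k+1})=\texttt{Visit}(\Psi'_k,i_k,y^k_{i_k})$ and $\Psi_{k+1}=\Psi'_k+\psi_k$. Keep the other entries of $y$ and $h$.
3. Return $w^+=\frac1K\sum_{k<K}(u^k,h_1^k,\dots,h_n^k)$.

**Outer loop.** Set $w^0=w(z^0)$ and $R_s^2=2^{1-s}\|F(z^0)\|^2/\mu^2$. For $s=1,\dots,S$, put $r=R_{s-1}/\sqrt\Lambda$ and
$$w^s=r\cdot\texttt{Epoch}(w^{s-1}/r),$$
where the epoch is run on the operators $z\mapsto F_i(rz)/r$. The iterate $z^s$ is the first block of $w^s$.

---

Every function added to a potential is convex, so all centroids are well defined. Computing them requires no oracle calls. The analysis begins with a single pass through the loop of Algorithm 1.

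**Lemma 1.** *Let Assumption 1 hold. In each pass of Algorithm 1,*
$$\varphi_j(z)\le\tfrac12\langle f(z)+f(x_j),z-x_j\rangle+\langle x_j-u,z-x_j\rangle\quad\text{for all }z, \tag{2}$$
*and $W(\Psi+\Phi)$ increases by at least $\omega_j\eta\sigma^2/10$.*

*Proof.* The operator $f$ is $a$-cocoercive. For an extragradient step, (2) is the monotonicity of $f$. If $\sigma=0$, the pass is an extragradient step with $\varphi_j=0$, and nothing more is needed.

Let $\sigma>0$, put $D=\eta\sigma$, and write $\mathbb E=\mathbb E_{\Psi+\Phi}$. The choice of $\eta$ and the bound $C\preceq I$ give
$$D\le\frac\sigma4,\qquad D\le D\sqrt a\le\frac1{4\beta},\qquad\|x'-x\|_C\le\|x'-x\|\le D. \tag{3}$$
Moreover, $|\langle q,x'-x\rangle|\le D\|q\|_C$ for every $q$. We will show that in both cases
$$\mathbb E\varphi_j\ge\frac{\sigma D}5,\qquad|\varphi_j(Z)|\le2\sigma Y,\quad\text{where }Y=1+\frac{|X|+|X'|}2 \tag{4}$$
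for two standardized marginals $X$ and $X'$.

*Extragradient step.* Put $p'=f(x')+x'-u$. Then $\|p'-p\|_C\le\sigma/4+D\le\sigma/2$, so
$$\mathbb E\varphi_j=\eta\langle p',Cp\rangle\ge\sigma D/2 .$$
Also $|\varphi_j|\le\frac32\sigma(|X|+D)$, where $X=X'$ is the marginal along $p'$. This gives (4).

*Cut.* Fix $z$ and put $\rho=\langle f(z)-f(x),z-x\rangle\ge0$. Monotonicity for the pair $z,x'$ and cocoercivity for the pair $z,x$ yield
$$\langle\Delta,z-x'\rangle\le\langle f(z)-f(x),z-x'\rangle\le\rho+D\sqrt{a\rho}.$$
Using $\|\Delta\|_C>\sigma/4$, then (3) and $\sqrt\rho/\sigma\le\frac14+\rho/\sigma^2$, we obtain
$$\frac{\langle\Delta,z-x\rangle}{\|\Delta\|_C}\le D+\frac{4\rho}\sigma+\frac{\sqrt\rho}{\beta\sigma}\le\frac1{2\beta}+\frac{4\rho}\sigma+\frac\rho{\beta\sigma^2}\le\frac1{2\beta}+\frac{5\rho}{4\beta\sigma D}.$$
The positive part in $\varphi_j$ has coefficient $\frac25\beta\sigma D$. Therefore $\varphi_j(z)\le\langle p,z-x\rangle+\rho/2$, which is (2).

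Let $X$ and $X'$ be the marginals along $p$ and $\Delta$. By (P3),
$$\mathbb E\varphi_j\ge\frac25\beta\sigma D\Big(\frac1\beta-\frac1{2\beta}\Big)=\frac{\sigma D}5 .$$
By (3), $|\varphi_j|\le\sigma|X|+\frac\sigma{10}|X'|$. So (4) holds here too.

*Growth of $W$.* The function $t\mapsto t^2e^{t/\beta}$ is convex on $[0,\infty)$, so (P3) gives $\mathbb E[Y^2e^{Y/\beta}]\le\beta$. We have $\omega_j\sigma\le D/(20\beta)$, and in particular $2\omega_j\sigma\le1/\beta$. The inequality $e^{-t}\le1-t+\frac12t^2e^{|t|}$ and (4) now imply
$$\mathbb Ee^{-\omega_j\varphi_j}\le1-\frac{\omega_j\sigma D}5+2\beta\omega_j^2\sigma^2\le1-\frac{\omega_j\sigma D}{10}.$$
The claim follows from (P1). $\square$

The next lemma shows that a visit has the effect of an implicit step, and that its cost is controlled by the growth of $W$.

**Lemma 2.** *Let Assumption 1 hold. Algorithm 1 terminates, the quantity $\delta=W(\Psi+\psi)-W(\Psi)$ is nonnegative, and the number of oracle calls is $O(1+a\delta)$. Moreover, for all $z$,*
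$$\psi(z)\le\gamma\langle F_i(z)-y,z-u\rangle+\gamma^2\big(\|F_i(z)-y\|^2-\|F_i(z)-y^+\|^2\big)-\frac\gamma{2\ell}\|F_i(z)-h\|^2. \tag{5}$$

*Proof.* Each pass makes two calls. Every pass except the last has $\omega_j=\eta/(20\beta)$, and at most $80\beta$ of these have $\eta=1/4$. In each of the others $\eta\sigma=1/(4\beta\sqrt a)$, so by Lemma 1 it raises $W(\Psi+\Phi)$ by at least $1/(3200\beta^3a)$. No pass lowers $W(\Psi+\Phi)$.

By (2) and monotonicity,
$$\varphi_j(z)\le\langle f(z)+z-u,z-x_j\rangle-\|z-x_j\|^2\le\tfrac14\|f(z)+z-u\|^2 .$$
The same bound holds for $\Phi$ at all times. Hence $W(\Psi+\Phi)$ stays bounded and the loop ends.

At termination, $\Psi+\psi$ is the average of $\Psi+\Phi$ and $\Psi+\langle v,\cdot-u\rangle+\frac12\|v\|^2$. Concavity of $W$ and (P2) give
$$\delta\ge\tfrac12\big(W(\Psi+\Phi)-W(\Psi)\big)\ge0 .$$
So there are at most $80\beta+1+6400\beta^3a\delta$ passes.

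To prove (5), observe that
$$\sum_j\omega_j\langle x_j-u,z-x_j\rangle=-\langle v,z-u\rangle-\sum_j\omega_j\|x_j-u\|^2\le-\langle v,z-u\rangle-\|v\|^2 .$$
Summing (2) with weights $\omega_j$ and substituting $f=2\gamma(F_i-y)$, we get
$$\psi(z)\le\gamma\langle F_i(z)-y,z-u+v\rangle-\tfrac14\|v\|^2-\frac\gamma2\sum_j\omega_j\langle F_i(z)-F_i(x_j),z-x_j\rangle .$$
By Assumption 1 and Jensen's inequality, the last sum is at least $\|F_i(z)-h\|^2/\ell$. Finally,
$$\gamma\langle F_i(z)-y,v\rangle-\tfrac14\|v\|^2=\gamma^2\big(\|F_i(z)-y\|^2-\|F_i(z)-y^+\|^2\big).\qquad\square$$

We now turn to a whole epoch. Measure states by
$$\|w\|_*^2=\|z\|^2+\frac1{n\ell\mu}\sum_i\|y_i\|^2,\qquad V(w)=\|w-w(z^*)\|_*^2 .$$
Assumptions 1 and 2 imply
$$V(w(z))\le\frac2\mu\langle F(z),z-z^*\rangle . \tag{6}$$

**Lemma 3.** *Let Assumptions 1 and 2 hold. Then $w^+=\texttt{Epoch}(w)$ satisfies*
$$\mathbb EV(w^+)\le\tfrac14V(w)+\tfrac1{32}\Lambda,$$
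*and the expected number of oracle calls is $O\big(K+a(V(w)+\Lambda)\big)$.*

*Proof.* Put $G(z)=F(z)+\lambda(z-c)$. Fix a deterministic point $z$, and define
$$Y_k=\sum_i\|F_i(z)-y_i^k\|^2,\qquad H_k=\sum_i\|F_i(z)-h_i^k\|^2 .$$
Let $\mathbb E_k$ denote expectation over $i_k$. We have the identities
$$q_k(z)-q_k(u^k)=\gamma\Big\langle\frac1n\sum_iy_i^k+\lambda(z-c),z-u^k\Big\rangle-\frac{\gamma\lambda}2\|z-u^k\|^2,$$
$$\mathbb E_k\|F_{i_k}(z)-h_{i_k}^{k+1}\|^2=\mathbb E_kH_{k+1}-H_k+H_k/n .$$
The point $u^k=m(\Psi'_k)$ does not depend on $i_k$, so (5) gives
$$\begin{aligned}\mathbb E_k\Psi_{k+1}(z)-\Psi_k(z)\le{}&\gamma\langle G(z),z-u^k\rangle-\frac{\gamma\lambda}2\|z-u^k\|^2-\frac{\gamma H_k}{2\ell n}\\&+\gamma^2(Y_k-\mathbb E_kY_{k+1})+\frac\gamma{2\ell}(H_k-\mathbb E_kH_{k+1}).\end{aligned}$$

Bound the first term by $\frac\gamma\lambda\|G(z)\|^2+\frac{\gamma\lambda}4\|z-u^k\|^2$ and sum over $k$. The parameters satisfy
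$$\frac{\gamma\lambda K}4=128,\qquad\Big(\gamma^2+\frac\gamma{2\ell}\Big)n\ell\mu=\frac{n\kappa}{M^2}+\frac n{2M}\le1 .$$
Using $H_0=Y_0$ and the convexity of $\|\cdot\|_*^2$, we arrive at
$$\mathbb E\Psi_K(z)+128\,\mathbb E\|w^+-w(z)\|_*^2\le\|w-w(z)\|_*^2+\frac{512}{\lambda^2}\|G(z)\|^2. \tag{7}$$

Let $\hat z$ be the zero of $G$, and put $\hat w=w(\hat z)$ and $\tau=1/(300\kappa)$. Lipschitz continuity gives
$$\|G(z)\|\le9\kappa\lambda\|z-\hat z\|,\qquad\|w(z)-\hat w\|_*^2\le2\kappa^2\|z-\hat z\|^2 .$$
Replace $w(z)$ by $\hat w$ on both sides of (7), using $\|b+b'\|_*^2\le2\|b\|_*^2+2\|b'\|_*^2$. Since $130\cdot2+512\cdot81\le300^2/2$, we obtain
$$\mathbb E\Psi_K(z)+64\,\mathbb E\|w^+-\hat w\|_*^2\le2\|w-\hat w\|_*^2+\frac{\|z-\hat z\|^2}{2\tau^2}. \tag{8}$$

Now let $\zeta\sim\mathcal N(\hat z,\tau^2I)$ be independent of the run. Jensen's inequality gives
$$W(\Psi_K)\le\mathbb E_\zeta\Psi_K(\zeta)-\tfrac d2\ln(2\pi e\tau^2),$$
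while $W(\Psi_0)=-\frac d2\ln(2\pi)$. Averaging (8) over $z=\zeta$ yields
$$\mathbb E\big[W(\Psi_K)-W(\Psi_0)\big]+64\,\mathbb E\|w^+-\hat w\|_*^2\le2\|w-\hat w\|_*^2+\Lambda. \tag{9}$$

By (6) and $F(\hat z)=\lambda(c-\hat z)$,
$$V(\hat w)\le\tfrac14\langle c-\hat z,\hat z-z^*\rangle\le\tfrac1{16}\|c-z^*\|^2\le\tfrac1{16}V(w).$$
So the right side of (9) is at most $4V(w)+\Lambda$.

By (P1), $W(\Psi'_k)\ge W(\Psi_k)$. Hence $W(\Psi_K)-W(\Psi_0)\ge\sum_k\delta_k\ge0$, where $\delta_k$ is the increment in Lemma 2. The bound on the number of calls now follows from (9) and Lemma 2. Finally,
$$\mathbb EV(w^+)\le2\,\mathbb E\|w^+-\hat w\|_*^2+2V(\hat w)\le\frac{4V(w)+\Lambda}{32}+\frac{V(w)}8 .\qquad\square$$

The main theorem follows by applying Lemma 3 at decreasing scales.

**Theorem 1.** *Let Assumptions 1 and 2 hold. The iterates of Algorithm 2 satisfy*
$$\mathbb E\|z^s-z^*\|^2\le2^{1-s}\frac{\|F(z^0)\|^2}{\mu^2},\qquad\mathbb E\|F(z^s)\|^2\le2^{1-s}\kappa^2\|F(z^0)\|^2 .$$
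*Each epoch makes $O\big(n+\sqrt{(n+\Lambda)\kappa}+\Lambda\big)$ oracle calls in expectation, where $\Lambda=d\ln(300\kappa)$.*

*Proof.* By (6) and $\|z^0-z^*\|\le\|F(z^0)\|/\mu$, we have $V(w^0)\le R_0^2$. Suppose that $\mathbb EV(w^{s-1})\le R_{s-1}^2=r^2\Lambda$. Rescaling by $r$ preserves $\ell$ and $\mu$, and divides $V$ by $r^2$. Lemma 3 therefore gives
$$\mathbb EV(w^s)\le\big(\tfrac14+\tfrac1{32}\big)R_{s-1}^2\le R_s^2 .$$
Both error bounds follow, because $\|z^s-z^*\|^2\le V(w^s)$ and $F$ is $\ell$-Lipschitz.

By the same lemma, the expected cost of epoch $s$ is $O(M+a\Lambda)$. It remains to note that
$$a\Lambda=\Lambda+2\kappa\Lambda/M\le\Lambda+2M.\qquad\square$$

**Corollary 1.** *Let Assumptions 1 and 2 hold, and let $0<\varepsilon<1$. An $\varepsilon$-solution can be found with*
$$O\left(\left[n+\sqrt{\Big(n+d\ln\frac{2\ell}\mu\Big)\frac\ell\mu}\,\right]\ln\frac{2\ell}{\mu\varepsilon}\right)$$
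*oracle calls in expectation.*

*Proof.* If $\Lambda\le\kappa$, then $\Lambda\le\sqrt{\Lambda\kappa}$, and we apply Theorem 1 with $S=\lceil\log_2(2\kappa^2/\varepsilon^2)\rceil$. If $\Lambda>\kappa$, then $n+\kappa\le M$, and SARAH [3] meets the bound. $\square$

Compared with [3], the term $\kappa$ is replaced by $\sqrt{(n+d\ln2\kappa)\kappa}$. The extra $\kappa$ inside the last logarithm affects only the constant when $\varepsilon\le1/\kappa$.

The gain is in oracle calls. Like the center-of-gravity method, Algorithm 2 uses exact moments of explicitly given log-concave densities, and we make no claim about its arithmetic cost.

## 4 Lower bound on bilinear problems

We report no numerical experiments. Instead we show that the bilinear problems used for testing in [3],
$$g_i(x,y)=n\,y^\top B_ix+\langle a_i,x\rangle+\langle b_i,y\rangle+\frac\mu2\|x\|^2-\frac\mu2\|y\|^2,$$
already exclude a polynomial improvement when $d\le n$.

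The lower bounds of [23, 24] use dimensions that grow with $n$ and with the number of calls, so they do not cover this case. The closest earlier argument is that of Braverman et al. [7], who use the smallest singular value of a single Gaussian matrix. Here the matrix is a sum whose terms can be explored in different directions. We handle this by tracking the sign of its determinant.

We use the following facts about a $k\times k$ matrix $B$ with independent standard normal entries.

- $\mathbb P(\sigma_{\min}(B)\le t)\le3t\sqrt k$ [21], and $\mathbb P(\|B\|>3\sqrt k)\le e^{-k/2}$ [10].
- By Gram–Schmidt, $(\det B)^2$ is a product of independent $\chi^2_1,\dots,\chi_k^2$ variables. So it has mean $k!$, and its logarithm has mean $\ln(k!/k)+O(1)$ and variance $O(\ln k)$. In particular, $\mathbb P((\det B)^2\ge k!/k^2)\to1$.

**Lemma 4.** *Let $k$ exceed a universal constant $k_0$. Let $B_1,\dots,B_n\in\mathbb R^{k\times k}$ have independent $\mathcal N(0,1/n)$ entries, and put $B=\sum_iB_i$. Suppose a randomized algorithm adaptively multiplies at most $nk/100$ vectors by matrices $B_i$ or $B_i^\top$ and then outputs $x$. Then*
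$$\mathbb P\big(\|Bx-e_1\|\le k^{-12}\big)<\tfrac12 .$$

*Proof.* Suppose otherwise. Let $\mathcal F$ be generated by the random seed and the transcript. Let $P_i$ and $P_i'$ be the projectors onto the orthogonal complements of the vectors multiplied by $B_i^\top$ and by $B_i$, respectively.

Each answer is a linear measurement chosen from the past. Conditioning on one answer at a time shows that, given $\mathcal F$, the matrix $B$ is distributed as
$$\bar B+\sum_iP_i\tilde B_iP'_i,$$
where $\bar B=\mathbb E[B\mid\mathcal F]$ and the $\tilde B_i$ are fresh copies of the $B_i$. This has three consequences.

First, the conditional law of $B$ is Gaussian with covariance at most the identity. Second,
$$\mathbb E\|\bar B\|_F^2=k^2-\frac1n\,\mathbb E\sum_i\operatorname{rank}P_i\operatorname{rank}P_i'\le\frac{k^2}{100}.$$
Third, $B-\bar B$ is conditionally a sum of rank-one matrices with independent centered coefficients. The determinant is affine along rank-one directions, so
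$$\mathbb E[\det B\mid\mathcal F]=\det\bar B. \tag{10}$$

For large $k$, the event
$$\mathcal S=\big\{\|Bx-e_1\|\le k^{-12},\ \ (\det B)^2\ge k!/k^2,\ \ \sigma_{\min}(B)\ge1/k\big\}$$
has probability at least $3/8$. By Markov's inequality, with probability at least $\frac14-\frac2{25}>\frac16$ the transcript satisfies
$$\mathbb P(\mathcal S\mid\mathcal F)\ge\tfrac18,\qquad\|\bar B\|_F^2\le k^2/4,\qquad\mathbb E[(\det B)^2\mid\mathcal F]\le25\,k!. \tag{11}$$
Fix such a transcript.

*The sign of the determinant is undecided.* By the AM–GM inequality,
$$(\det\bar B)^2\le(k/4)^k\le(e/4)^kk!,$$
whereas $\mathbb E[\,|\det B|\mid\mathcal F]\ge\sqrt{k!}/(8k)$. By (10), the positive and negative parts of $\det B$ both have conditional mean at least $\sqrt{k!}/(20k)$. By Cauchy–Schwarz and (11), each sign has conditional probability at least $k^{-3}$.

*The matrix can still be almost singular.* The function $\theta(B)=\operatorname{sign}(\det B)\,\sigma_{\min}(B)$ is $1$-Lipschitz in the Frobenius norm. Let $N$ be the standard normal distribution function, and put $t=k^{-6}$. The Gaussian isoperimetric inequality [5] gives
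$$N^{-1}\big(\mathbb P(\theta\le t\mid\mathcal F)\big)\ge N^{-1}\big(\mathbb P(\theta\le0\mid\mathcal F)\big)+t .$$
Since $N'\ge\frac12\min\{N,1-N\}$, it follows that
$$\mathbb P(\sigma_{\min}(B)\le t\mid\mathcal F)\ge tk^{-3}/4=k^{-9}/4. \tag{12}$$

*The residual is concentrated.* The first condition in (11) forces $\|x\|\le2k$. Each coordinate of $Bx-e_1$ is conditionally Gaussian and lies in $[-k^{-12},k^{-12}]$ with probability at least $1/8$. Its mean and standard deviation are therefore $O(k^{-12})$, and
$$\mathbb P(\|Bx-e_1\|>t\mid\mathcal F)=O(k^{-11}). \tag{13}$$

Let $\xi$ be a unit left singular vector of $B$ for $\sigma_{\min}(B)$. If $\sigma_{\min}(B)\le t$ and $\|Bx-e_1\|\le t$, then $|\xi_1|\le t+t\|x\|\le3kt$. Averaging (12) and (13) over the transcripts satisfying (11), we get
$$\mathbb P\big(\sigma_{\min}(B)\le t,\ |\xi_1|\le3kt\big)\ge k^{-9}/24-O(k^{-11}).$$
On the other hand, $\xi$ is uniform on the sphere up to sign, and independent of the singular values. So this probability is at most
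$$3t\sqrt k\cdot3kt\sqrt k=9k^{-10},$$
a contradiction for large $k$. $\square$

We apply the lemma to any method with the halving guarantee proved for SARAH in [3].

**Theorem 2.** *Fix $n,d\ge1$ and $\ell\ge\mu>0$. Suppose that, for every problem on $\mathbb R^d$ satisfying Assumptions 1 and 2 and every $z^0$, a randomized algorithm makes at most $Q$ oracle calls in expectation and returns $z$ with $\mathbb E\|F(z)\|^2\le\frac12\|F(z^0)\|^2$. Then*
$$Q=\Omega\left(n+\frac{\min\{\sqrt{n\kappa},\,nd\}}{\ln2\kappa}\right).$$

*Proof.* First take $z^0=0$ and $F_i(z)=\mu z-\epsilon_ie_1$, with independent uniform signs $\epsilon_i$. Then $\mathbb E\|F(0)\|^2=1/n$. The signs that were never queried give $\mathbb E\|F(z)\|^2\ge(n-Q)/n^2$. Hence $Q\ge n/2$.

Put $k=\lfloor\min\{d/2,\sqrt{\kappa/n}/2000\}\rfloor$. The bound $Q\ge n/2$ proves the theorem if $\kappa<n$, and also if $\kappa\ge n$ and $k\le\max\{k_0,2\ln(10n)\}$. So assume that $k$ exceeds this maximum.

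We may work in $\mathbb R^{2k}$, by letting every $F_i$ act as $\mu I$ on the remaining coordinates and starting those at zero. After multiplying the operators by a known constant, we may also take $\mu=1/(600\sqrt k)$. With $B_i$ as in Lemma 4, define
$$A_i(x,y)=n(B_i^\top y,-B_ix),\qquad A=\frac1n\sum_iA_i,\qquad b=(0,-e_1).$$

With probability at least $0.8$, we have $\sigma_{\min}(A)\ge20\mu$ and $\|A_i\|^2\le9nk$ for all $i$. Fix such matrices. Since $A_i$ is skew-symmetric, $\mu I+A_i$ is $\mu$-strongly monotone and cocoercive with constant
$$\mu+\|A_i\|^2/\mu\le4\cdot10^6\,nk^2\mu\le\ell .$$

Start from $z^0=0$. Given $z^j$, run the algorithm from $z^j$ on the components
$$F_i^j(z)=\mu(z-z^j)+A_iz-b,$$
and call its output $z^{j+1}$. Write $F^j$ for their average, and put $r^j=Az^j-b=F^j(z^j)$. Then
$$r^{j+1}=F^j(z^{j+1})-\mu(\mu I+A)^{-1}\big(F^j(z^{j+1})-r^j\big).$$
As $\|\mu(\mu I+A)^{-1}\|\le1/20$, we obtain
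$$\big(\mathbb E\|r^{j+1}\|^2\big)^{1/2}\le\Big(\frac{1.05}{\sqrt2}+0.05\Big)\big(\mathbb E\|r^j\|^2\big)^{1/2}\le0.8\,\big(\mathbb E\|r^j\|^2\big)^{1/2}.$$

Choose $J=O(\ln k)$ so that $\mathbb P(\|r^J\|>k^{-12})\le0.1$. Abort the whole procedure if it attempts more than $10JQ$ calls; for the fixed matrices this has probability at most $0.1$.

Each call uses two matrix-vector products. We have thus solved $Bx=e_1$ to accuracy $k^{-12}$ with at most $20JQ$ products and with overall probability at least $0.64$. Lemma 4 gives $20JQ>nk/100$. Since $k\le\kappa$, the theorem follows. $\square$

**Corollary 2.** *Let $d\le n$ and $0<\varepsilon\le1/2$, and put $T=\min\{n+\sqrt{n\kappa},\,nd\}$. Under Assumptions 1 and 2, the optimal worst-case expected number of oracle calls for an $\varepsilon$-solution lies between*
$$\Omega\Big(\frac T{\ln2\kappa}\Big)\qquad\text{and}\qquad O\Big(T\sqrt{\ln2\kappa}\,\ln\frac{2\kappa}\varepsilon\Big).$$

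*Proof.* In view of Theorem 2 and Corollary 1, only the classical bound $O(nd\ln(2\kappa/\varepsilon))$ is needed. Run the center-of-gravity method from the ball of radius $2\|F(z^0)\|/\mu$ about $z^0$. At the current centroid $x$, keep the half-space $\{z:\langle F(x),z-x\rangle\le0\}$. By cocoercivity of $F$, this half-space contains the ball of radius $\|F(x)\|/\ell$ about $z^*$. Each cut removes at least a $1/e$ fraction of the volume [12]. Hence one of the first $O(d\ln(2\kappa/\varepsilon))$ centroids satisfies $\|F(x)\|\le\varepsilon\|F(z^0)\|$. $\square$

The exact logarithmic factors remain open, as does the optimal complexity in the range $n<d<\kappa$. In that range Corollary 1 still improves the polynomial dependence in [3], but it is not matched by Theorem 2.
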